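\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathbf{OPT}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\title{On the Critical Spiking Strength for $\ell_1$ Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chou, Chung, and Lu [ITCS 2019] proved that a simple \emph{spiking neural network} (SNN) solves $\ell_1$ minimization when its spiking strength $\alpha$ is small enough. The number of spikes grows like $1/\alpha$, and on random $m\times n$ matrices their theorem can require a super-polynomially small $\alpha$. We ask how large the spikes of the same network can be.

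We first show that $\alpha=\tilde\Theta(n^{-3})$ suffices for a random matrix and any fixed right-hand side, and that an inverse polynomial $\alpha$ suffices after a small random perturbation of any instance. Polynomially many spikes are therefore enough. Our main result is a sharp threshold for $k$-sparse solutions with generic entries of comparable size, located at
\[
\alpha_c=\sqrt{2\pi m}/k .
\]
Below it, the firing rates converge to the optimum. Above it, wrong neurons fire at a positive rate forever, and the total firing rate stays above the optimal value. The order of the threshold is established for $\sqrt m\ll k\le m/\polylog(n)$, and the constant for $\sqrt m\ll k\le m^{5/6}/\polylog(n)$. Finally, if only accuracy $\epsilon$ is required, then $\alpha=1$ works with $O(k\log(n/\epsilon))$ measurements and $O(k/\epsilon)$ spikes.

The proof of the threshold shows that the potentials stay close to a cube of side $\alpha$ at all late times, and that a linear flow on a torus drives them towards each of its corners.
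\end{abstract}

\section{Introduction}
A spiking neural network can be regarded as an algorithm whose input is written in the synapses and whose output is read from the firing rates. Barrett, Den\`eve, and Machens~\cite{BDM} observed that the rates of certain integrate-and-fire networks are predicted by a quadratic program. Chou, Chung, and Lu~\cite{CCL} made this rigorous for a simple model. Their main theorem says that the network solves the $\ell_1$ minimization problem $\min\{\|x\|_1: Ax=b\}$.

That theorem requires very small spikes, and small spikes are expensive. Spikes are the only messages of the network, and halving their size doubles the number needed to represent a given solution over a given time. In this work we improve the theorem in this parameter. We show that polynomially many spikes suffice on random and on smoothed instances, and we determine the largest admissible spike for sparse recovery.

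We begin with the model and our results, then explain the main idea, and close the section with related work and open problems.

\subsection{Spiking Neural Networks}\label{sec:model}
We use the two-sided simple SNN of~\cite{CCL}, described through its \emph{dual SNN} $v\in\R^m$. Let $A\in\R^{m\times n}$ have columns $A_1,\dots,A_n$, and put $A_{-i}=-A_i$. There is a neuron for each $j\in[\pm n]=\{\pm1,\dots,\pm n\}$, with potential $u_j=A_j^\top v$. Given a \emph{spiking strength} $\alpha>0$, the state starts at $0$ and evolves as follows.
\begin{itemize}
\item While all potentials are below $1$, we have $dv/dt=b$.
\item If $J=\{j:u_j\ge1\}$ is nonempty, all neurons of $J$ fire and $v$ becomes $v-\alpha\sum_{j\in J}A_j$. This is a \emph{round}. Rounds take no time and repeat until $J$ is empty; together they form a \emph{cascade}.
\end{itemize}
We let neurons fire on reaching the threshold, so that spike times are well defined. Write $v(t)$ for the state after any cascade at time $t$. Let $z_j(t)$ count the spikes of neuron $j$ up to time $t$, and let $N(t)=\sum_jz_j(t)$. The \emph{firing rates} and the \emph{output} are
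\[
r_j(t)=\alpha z_j(t)/t\quad(j\in[\pm n]),\qquad x_i(t)=r_i(t)-r_{-i}(t)\quad(i\in[n]).
\]

Let $\OPT$ be the optimal value of the $\ell_1$ problem. We call the SNN \emph{exact} if it fires finitely many spikes in bounded time and $\|r(t)\|_1\to\OPT$. As we recall in Section~\ref{sec:problem}, $Ax(t)\to b$ is then automatic. So exactness says that the rates of the $2n$ neurons approach the optimal set of the linear program $\min\{\sum_j r_j:\sum_jr_jA_j=b,\ r\ge0\}$. It implies that $x(t)$ approaches the set of $\ell_1$ minimizers.

\subsection{Our Results}
Theorem~5 of~\cite{CCL} gives an $\epsilon$-approximate solution when
\[
\alpha\le\poly\Big(\frac{\gamma(A)}{n\lambda_{\max}}\Big)\qquad\text{and}\qquad t\ge\Omega\Big(\frac{m^2n\|b\|_2^2}{\epsilon^2\lambda_{\min}\OPT}\Big).
\]
Here $\lambda_{\min},\lambda_{\max}$ are spectral parameters of $A^\top A$, and the niceness $\gamma(A)$ measures the worst degeneracy among all $m\times m$ submatrices. Their example of nice matrices is the \emph{rotational symmetry model} (RSM), in which the columns are independent uniform unit vectors. But niceness is tiny in this model. For $n=m^2$, say, \cite[Lemma~B.1]{CCL} gives $\gamma(A)\le m^{-\Omega(\log m)}$.

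With unit columns, no neuron fires before time $1/\|b\|_2$, and an $\epsilon$-approximate solution has $\ell_1$ norm at least $(1-\epsilon)\|b\|_2$. Reaching one thus takes at least $(1-\epsilon)/\alpha$ spikes. In the example above, every network covered by their theorem fires super-polynomially many.

\paragraph{Polynomially many spikes suffice.}
\begin{theorem}[informal]
Let $A$ be drawn from RSM with $2m\le n\le e^{o(m)}$, and fix any $b\ne0$. With probability $0.99$, the SNN with $\alpha=\tilde\Theta(n^{-3})$ is exact. It finds an $\epsilon$-approximate solution in time $O(m/(\epsilon\,\OPT))$, using $\tilde O(mn^3/\epsilon)$ spikes. For an arbitrary instance perturbed by Gaussian noise of size $\sigma$, $\poly(n/\sigma)/\epsilon$ spikes suffice.
\end{theorem}
The formal version is Theorem~\ref{thm:poly}. The strength does not depend on $\epsilon$. The guarantee holds for each fixed $b$, whereas the much smaller strength of~\cite{CCL} serves all $b$ at once.

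\paragraph{The critical strength for sparse recovery.}
For sparse solutions far larger spikes are possible, and our main result says how large.
\begin{theorem}[informal]
Let $A$ be drawn from RSM and $b=Ax^*$, where $x^*$ has $k$ generic nonzero entries of comparable size and $\sqrt m\ll k\le m/\log^5n$. Put $\alpha_c=\sqrt{2\pi m}/k$. With high probability, the SNN is exact if $1/n\le\alpha\le(1-o(1))\alpha_c$, and it is not exact if $1000\alpha_c\le\alpha\le1$. For $k\le m^{5/6}/\log^2n$, the factor $1000$ can be replaced by $1+o(1)$.
\end{theorem}
See Theorem~\ref{thm:sharp}. The negative half concerns the rates $r(t)$ of the individual neurons. We do not rule out that the wrong spikes cancel in the difference $x(t)$.

\paragraph{Unit spikes for a prescribed accuracy.}
Above the threshold, neurons outside the support still stay silent for a long time. This can be exploited.
\begin{theorem}[informal]
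Fix any $k$-sparse $x^*$, and let $A$ be drawn from RSM with $m\ge Ck\log(n/\epsilon)$. With probability $0.99$, the SNN with $\alpha=1$ recovers $x^*$ to relative error $\epsilon$ using $O(k/\epsilon)$ spikes.
\end{theorem}
See Theorem~\ref{thm:unit}. This count is optimal for any output proportional to spike counts, unless $\epsilon<2^{-k}$ (Remark~\ref{rem:opt}).

\subsection{A Torus View of the SNN Dynamics}
Here is the intuition for $\alpha_c$. Pretend that the $k$ columns in the support are orthonormal and that $x^*\ge0$. Each of the $k$ potentials is then eventually a sawtooth, which rises to $1$ and drops to $1-\alpha$. Together they follow a linear flow on a torus, and for generic $x^*$ they fill the cube $[1-\alpha,1]^k$ densely. The potential of a neuron outside the support is a linear function of these $k$ potentials, with coefficients close to independent $\mathcal N(0,1/m)$ variables. It is nearly $0$ at the center of the cube, and about $\frac\alpha2k\sqrt{2/(\pi m)}=\alpha/\alpha_c$ at the best corner.

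The columns are not orthonormal, however. When $k\gg\sqrt m$, the combined effect of the other neurons on one potential can be $k/\sqrt m$ times the side of the cube, and a single spike can set off a large cascade. Moreover, the trajectory depends on the matrix, and we must control it for all time. We do so by a deterministic argument in two steps. First, a bound on the dual optimality gap shows that the state moves at most diffusively. Second, a maximal inequality shows that only a few neurons can be far from the cube at once.

\subsection{Related Work}
\paragraph{SNNs for sparse optimization}
The model and the dual view are from~\cite{CCL}; see also Chou's thesis~\cite{Chou} and the geometric treatment of Mancoo, Keemink, and Machens~\cite{MKM}. Hu, Genkin, and Chklovskii~\cite{HGC} had studied the network with $\alpha=1$. They proved that the residual is $O(1/t)$ and that a Lasso-type energy decreases, and they supported $\ell_1$ optimality by simulations. Our Lemma~\ref{lem:energy} is a variant of their energy computation, which also underlies~\cite{BDM}. Convergence in the limit for spiking Lasso solvers is studied in~\cite{TLD,DTLZ}. We know of no earlier inverse polynomial bound on the strength needed for exactness in RSM, and of no earlier threshold result.

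\paragraph{First-order methods and smoothed analysis}
Lemma~\ref{lem:last} adapts the suffix-averaging argument of Shamir and Zhang~\cite{SZ} for the last iterate of subgradient descent. That a random perturbation makes the optimal basis of a linear program identifiable at inverse polynomial accuracy goes back to Spielman and Teng~\cite{ST}. Xiong~\cite{Xiong} gives a probabilistic analysis of a different primal-dual method. We prove the version we need directly.

\paragraph{Compressed sensing and quantization}
The dual certificate in Section~\ref{sec:sparse} is that of Fuchs~\cite{Fuchs}. Running an algorithm on the true support, to make it independent of the other columns, is how Tropp and Gilbert~\cite{TG} analyze orthogonal matching pursuit. Reducing a threshold system modulo a lattice is familiar from sigma-delta quantization~\cite{GT}.

\subsection{Future Works and Perspectives}
Three questions remain. Does the constant $\sqrt{2\pi}$ stay sharp beyond $k=m^{5/6}$, and for entries of very different sizes? Does the signed output $x(t)$ also fail above $\alpha_c$? And what is the critical strength for dense solutions? We do not expect the exponent in $n^{-3}$ to be optimal.

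\section{Preliminaries}
\subsection{Notations}
Unmarked norms are Euclidean norms or operator norms, and $a_+=\max(a,0)$. The letters $C,c$ denote positive constants that may change from line to line.

A cascade visits several states at one time, so we distinguish times from \emph{moments}. The moments are all the positions along the trajectory, in order, including those just before each round. The state at moment $q$ is $v[q]$. The \emph{window} $[s,t]$ consists of the moments from $v(s)$ to $v(t)$. The \emph{oscillation} of a vector-valued function is the vector whose $i$th entry is the maximum minus the minimum of its $i$th coordinate.

\subsection{The optimization problem}\label{sec:problem}
Throughout, $b\neq0$ lies in the range of $A$.
\begin{definition}[\cite{CCL}]
A vector $x$ is an \emph{$\epsilon$-approximate solution} if $\|b-Ax\|\le\epsilon\|b\|$ and $\|x\|_1\le(1+\epsilon)\OPT$.
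\end{definition}
The \emph{dual polytope} is $\cP=\{v\in\mathrm{range}(A):\|A^\top v\|_\infty\le1\}$, and the \emph{wall} of neuron $j$ is $\{v:A_j^\top v=1\}$. By duality, $\OPT=\max_{v\in\cP}b^\top v$. The definition of the SNN gives $v(t)=t(b-Ax(t))\in\cP$, so $Ax(t)\to b$. Taking the inner product with a dual optimum $v^*$ gives
\begin{equation}\label{eq:identity}
t\big(\|r(t)\|_1-\OPT\big)=\alpha\sum_jz_j(t)(1-A_j^\top v^*)-v(t)^\top v^*.
\end{equation}

\subsection{Standard tools}
We write the columns in RSM as $A_i=g_i/\|g_i\|$ with independent standard Gaussian $g_i$. See~\cite{Ver} for (F1) and (F2), \cite{Ball} for the first part of (F3), and~\cite{Sch} for (F4).
\begin{enumerate}[label=(F\arabic*)]
\item If $f$ is $L$-Lipschitz and $g$ is standard Gaussian, then $\Pr[f(g)>\Ex f(g)+L\sqrt{2\lambda}]\le e^{-\lambda}$.
\item For $k\le m$, the singular values of an $m\times k$ standard Gaussian matrix are within $\sqrt k+s$ of $\sqrt m$ with probability at least $1-2e^{-s^2/2}$. Its column norms then lie in the same interval. So if $\sqrt k+s\le\sqrt m/2$, the normalized columns have a Gram matrix $G$ with $\|G-I\|\le C(\sqrt k+s)/\sqrt m$.
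\item For a uniform unit vector $a\in\R^m$ with $m\ge3$, we have $\Pr[|a^\top v|\ge1]\le2e^{-m/(2\|v\|^2)}$. Also $\Pr[1-s\le a^\top v\le1]\le s$, since the density of $a^\top v$ is non-increasing on $[0,\infty)$.
\item (Blaschke--Santal\'o.) A symmetric convex body $K\subset\R^k$ and its polar satisfy $\vol(K)\vol(K^\circ)\le\vol(B_2^k)^2\le(2\pi e/k)^k$.
\item (Kronecker, with compactness.) Let the entries of $\omega\in\R^k$ be linearly independent over $\mathbb Q$, and let $U\subseteq\R^k/\Z^k$ be open and nonempty. There is a $T$ such that every orbit $t\mapsto y-t\omega$ meets $U$ in every time interval of length $T$.
\end{enumerate}
We also use the Rademacher--Menshov chaining inequality in the following form, proved in Appendix~\ref{app}.
\begin{lemma}[maximal inequality]\label{lem:RM}
Let $f_0,\dots,f_D\in\R^k$ satisfy $\sum_l\|f_{d_l}-f_{d_{l-1}}\|^2\le V^2$ for all increasing sequences $d_0<d_1<\cdots$. Then the oscillation of $f$ has norm at most $2(1+\log_2D)V$.
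\end{lemma}

\section{Inverse polynomial spiking strength for $\ell_1$ minimization}\label{sec:poly}
\begin{theorem}\label{thm:poly}
Let $0<p<1/2$. In each of the two settings below, with the stated probability, the SNN satisfies
\begin{equation}\label{eq:guarantee}
\|b-Ax(t)\|\le R/t\quad\text{and}\quad\|x(t)\|_1\le\|r(t)\|_1\le\OPT+4R^2/t\qquad\text{for all }t>0.
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item $A$ is drawn from RSM, $n\ge2m$, $b\ne0$ is fixed, and $\alpha\le cp^2/(n^3\log^2(n/p))$. Here $R=C\sqrt m$, and the probability is at least $1-p-Cne^{-cm}$.
\item $n>m$, and $(A,b)$ is obtained from any pair with entries in $[-1,1]$ by adding independent $\mathcal N(0,\sigma^2)$ noise to every entry, where $0<\sigma\le1$. Here $\alpha\le(\sigma p/n)^C$, $R=\poly(n/(\sigma p))$, and the probability is at least $1-p$.
\end{enumerate}
In both settings, for $0<\epsilon\le1$, the output is an $\epsilon$-approximate solution from time $4R^2/(\epsilon\,\OPT)$ on, and at most $8R^2/(\alpha\epsilon)$ spikes are fired until then.
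\end{theorem}

\subsection{Overview of the proof for Theorem~\ref{thm:poly}}
We first show that, on every instance, the dual SNN eventually stays near a thin cap of $\cP$ around the optimum. We then show that on a random instance the only walls near this cap are those through the optimum. By~\eqref{eq:identity}, spikes at such walls cost nothing. Degeneracy elsewhere in $\cP$, which niceness has to exclude, plays no role.

In the next subsection, $R$ and $\theta$ are any numbers with
\[
R\ge\max_{v\in\cP}\|v\|,\qquad \alpha\|A\|^2/2\le\theta<1.
\]
Put $M=R\|b\|\ge\OPT$ and $T_0=R/(\theta\|b\|)$. Define the \emph{gap} $\phi(t)=\OPT-b^\top v(t)\ge0$ and the \emph{cap} $K(\eta)=\{v\in\cP:b^\top v\ge\OPT-\eta\}$.

\subsection{The convergence of the dual SNN}
Lemmas~\ref{lem:energy} and~\ref{lem:last} allow any initial state in $\cP$.

\begin{lemma}[energy inequality]\label{lem:energy}
Let $q\le q'$ be moments at times $s\le t$, and let neuron $j$ fire $\nu_j$ times between them. For every $w\in\R^m$,
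\[
\tfrac12\|v[q']-w\|^2+\alpha\sum_j\nu_j(1-\theta-A_j^\top w)\le\tfrac12\|v[q]-w\|^2+\int_s^tb^\top(v(\tau)-w)\,d\tau .
\]
Consequently:
\begin{enumerate}[label=(\alph*)]
\item Finitely many spikes occur in bounded time. From the initial state $0$, $\alpha(1-\theta)N(t)\le t\,\OPT$.
\item No round increases the distance to a point of $(1-\theta)\cP$. In particular, $\|v\|\le R$ at every moment.
\end{enumerate}
\end{lemma}
\begin{proof}
Between cascades, $\frac12\|v-w\|^2$ has derivative $b^\top(v-w)$. A round $J$ never contains both $j$ and $-j$, so $\|\sum_JA_j\|^2\le\|A\|^2|J|$. It therefore changes $\frac12\|v-w\|^2$ by
\[
-\alpha\sum_{j\in J}A_j^\top(v-w)+\frac{\alpha^2}2\Big\|\sum_{j\in J}A_j\Big\|^2\le-\alpha\sum_{j\in J}(1-\theta-A_j^\top w).
\]
This proves the inequality and (b). For (a), take $w=0$ and use $b^\top v(\tau)\le\OPT$.
\end{proof}

The choice $w=(1-\theta)v(s)$ gives, for $s\le t$,
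\begin{equation}\label{eq:suffix}
\tfrac12\|v(t)-(1-\theta)v(s)\|^2+\int_s^t\phi(\tau)\,d\tau\le\tfrac12\theta^2R^2+(t-s)\big(\phi(s)+\theta M\big).
\end{equation}

\begin{lemma}[the gap is small at every late moment]\label{lem:last}
At every moment at a time $t\ge T_0$, the state is within distance $3\theta R$ of $K(\eta_0)$, where $\eta_0=\theta M(4+2\log(1/\theta))$.
\end{lemma}
\begin{proof}
Let $F(h)=\frac1h\int_{t-h}^t\phi$. Lemma~\ref{lem:energy} with $w=(1-\theta)v^*$ gives $F(T_0)\le\theta M+2R^2/T_0=3\theta M$. By~\eqref{eq:suffix}, for almost every $h\in(0,T_0)$,
\[
-F'(h)=\frac{F(h)-\phi(t-h)}h\le\frac{\theta M}h+\frac{\theta^2R^2}{2h^2}.
\]
Integrating from $h_0=\theta^2T_0$ to $T_0$ yields $F(h_0)\le\theta M(3+2\log(1/\theta)+\frac12)\le\eta_0$. Hence $v(s)\in K(\eta_0)$ for some $s\in[t-h_0,t)$.

At time $s$, the state is within $\theta R$ of $(1-\theta)v(s)$. By Lemma~\ref{lem:energy}(b), its distance to this point grows by at most $h_0\|b\|=\theta R$ up to time $t$. So it stays within $3\theta R$ of $v(s)$.
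\end{proof}

\begin{lemma}[a local criterion]\label{lem:criterion}
Let $\theta\le1/2$ and $\eta\ge\eta_0$, and let $v^*$ be a dual optimum. If every wall within distance $3\theta R$ of $K(\eta)$ passes through $v^*$, then~\eqref{eq:guarantee} holds.
\end{lemma}
\begin{proof}
The residual bound is $\|v(t)\|\le R$. By Lemma~\ref{lem:last}, a neuron that fires after $T_0$ has its wall within $3\theta R$ of $K(\eta)$. It thus contributes nothing to the sum in~\eqref{eq:identity}. For the earlier spikes, Lemma~\ref{lem:energy} with $w=v^*$ gives
\[
\alpha\sum_jz_j(T_0)(1-A_j^\top v^*)\le\frac{R^2}2+\theta\alpha N(T_0)\le\frac{R^2}2+\frac{\theta T_0\OPT}{1-\theta}\le\frac52R^2 .
\]
All terms of the sum are non-negative and $|v(t)^\top v^*|\le R^2$, so~\eqref{eq:identity} finishes the proof.
\end{proof}

\subsection{Caps in random directions are small}
\begin{lemma}\label{lem:cap}
Let $Q\subset\R^m$ be a polytope in the ball of radius $R$ about $0$, and let $b\sim\mathcal N(\bar b,\sigma^2I)$. Let $v_Q$ be the almost surely unique maximizer of $b^\top v$ on $Q$. Define
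\[
K_Q=\{v\in Q:b^\top v\ge b^\top v_Q-\eta\},\qquad W(a)=\max_{v\in K_Q}a^\top(v-v_Q),\qquad w=\Ex_gW(g),
\]
where $g$ is an independent standard Gaussian. Then $W$ is $3w$-Lipschitz, and $\Ex_bw\le(2\eta R\sqrt m/\sigma)^{1/2}$.
\end{lemma}
\begin{proof}
For $v\in K_Q$ we have $w\ge\Ex(g^\top(v-v_Q))_+=\|v-v_Q\|/\sqrt{2\pi}$, which gives the first claim. Let $h$ be the support function of $Q$. For $s>0$, the inequality $(b+sg)^\top v\le h(b+sg)$ implies
\[
sW(g)\le h(b+sg)-h(b)+\eta-sg^\top v_Q .
\]
Now $b+sg\sim\mathcal N(\bar b,(\sigma^2+s^2)I)$ and $h$ is $R$-Lipschitz. Therefore
\[
\Ex h(b+sg)-\Ex h(b)\le R\sqrt m\big(\sqrt{\sigma^2+s^2}-\sigma\big)\le R\sqrt m\,s^2/(2\sigma).
\]
Thus $\Ex w\le sR\sqrt m/(2\sigma)+\eta/s$, and we optimize over $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $\cP_i\supseteq\cP$ be the dual polytope with column $i$ deleted. Write $v_i,W_i,w_i$ for the objects of Lemma~\ref{lem:cap} with $Q=\cP_i$, and $w_0$ for the value of $w$ with $Q=\cP$. We will choose $\Delta\le1$ with $\Delta\ge3\theta R\max_i\|A_i\|$.

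Suppose the criterion of Lemma~\ref{lem:criterion} fails. Then some $j$ has $A_j^\top v^*<1$ and $\max_{K(\eta)}A_j^\top v\ge1-\Delta$. If $A_j^\top v^*=-1$, this forces
\begin{equation}\label{eq:badA}
3w_0\|A_j\|\ge1 .
\end{equation}
Otherwise neither constraint of column $i=|j|$ is tight at $v^*$. Then $v^*=v_i$ and $K(\eta)\subseteq K_{\cP_i}$, so
\begin{equation}\label{eq:badB}
1-\Delta-W_i(A_j)\le A_j^\top v_i\le1 .
\end{equation}
Here $A_j$ is independent of $(v_i,W_i)$. We bound the probabilities of these two events.

\emph{Setting (i).} Rotating $b$ does not affect the probability of~\eqref{eq:guarantee}, and scaling $b$ only rescales time. So we may take $b\sim\mathcal N(0,I/m)$. By (F1) and (F2), outside an event of probability $Cne^{-cm}$ we have $\|b\|\le2$, $\|g_i\|\in[\sqrt m/2,2\sqrt m]$ for all $i$, and $\|A\|^2\le C_1n/m$. We may also assume that for each $i$, some $2m-1$ columns other than $A_i$ form a matrix with least singular value at least $1/10$. Then every $\cP_i$ lies in the ball of radius $R=10\sqrt{2m}$.

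Take $\theta=C_1\alpha n/m$, $\eta=2\theta R(4+2\log(1/\theta))$ and $\Delta=3\theta R$. For any fixed polytope in this ball, Lemma~\ref{lem:cap} gives
\[
\Ex_bw\le\bar w:=Cm\sqrt{\theta\log(1/\theta)}.
\]
So~\eqref{eq:badA} adds at most $3\bar w$ to the failure probability. Let $\lambda=\log(4n/p)$. By (F1), $W_i(\pm g_i)\le6\sqrt\lambda\,w_i$ except with probability $e^{-\lambda}$ for each sign, and then $W_i(A_j)\le12\sqrt{\lambda/m}\,w_i$. Condition on $b$ and the other columns, apply (F3), and average. Summing over $j$, the two events add at most
\[
3\bar w+2n\Big(e^{-\lambda}+\Delta+12\sqrt{\lambda/m}\,\bar w\Big)\le\frac p2+Cn\sqrt{\lambda m\theta\log(1/\theta)} .
\]
The right side increases with $\alpha$ in the allowed range. At the largest $\alpha$ we have $m\theta=C_1cp^2/(n^2\log^2(n/p))$, and it is at most $p$ if $c$ is small.

\emph{Setting (ii).} In an $m\times m$ submatrix, a given column is within distance $s$ of the span of the others with probability at most $s/\sigma$. These distances are the reciprocals of the row norms of the inverse. Using one such submatrix for each $i$, we find $R=\poly(n/(\sigma p))$, with $R\ge n/\sigma$, such that with probability $1-p/2$ we have $\|A\|,\|b\|\le R$ and every $\cP_i$ lies in the ball of radius $R$.

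Take $\theta=\alpha R^2$, $\eta=\theta R^2(4+2\log(1/\theta))$ and $\Delta=3\theta R^2$. Lemma~\ref{lem:cap} gives $\Ex_bw\le\bar w:=R\sqrt{2\eta}$ and $W_i(A_j)\le3Rw_i$. The point $v_i$ lies on a wall of $\cP_i$, so $\|v_i\|\ge1/R$ whenever the other columns have norm at most $R$. Conditionally on such columns and on $b$, the density of $A_j^\top v_i$ is at most $R/\sigma\le R^2$. The two events therefore add at most $3R\bar w+2nR^2(\Delta+3R\bar w)$. This is below $p/2$ when $\alpha\le(p/R)^C$.

The last sentence of the theorem follows from~\eqref{eq:guarantee}, $\OPT\le R\|b\|$, and $N(t)=t\|r(t)\|_1/\alpha$.
\end{proof}

\section{The critical spiking strength for sparse recovery}\label{sec:sparse}
In this section $x^*$ is a fixed vector with $k$ nonzero entries, $A$ is drawn from RSM with $n\ge m$, and $b=Ax^*$.

\begin{theorem}\label{thm:sharp}
Fix $\rho\ge1$ and $\zeta\in(0,1)$. Let $m\to\infty$, with $k/\sqrt m\to\infty$, $k\log^5n\le m$, and $1/n\le\alpha\le1$. Suppose that the absolute values of the nonzero entries of $x^*$ are within a factor $\rho$ of each other. Put $\alpha_c=\sqrt{2\pi m}/k$. With probability $1-o(1)$, $x^*$ is the unique $\ell_1$ minimizer and the following hold.
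\begin{enumerate}[label=(\roman*)]
\item If $\alpha\le(1-\zeta)\alpha_c$, then the SNN is exact, no neuron outside the support ever fires, and $\|x(t)-x^*\|\le2\sqrt k/t$ for all $t>0$.
\item Suppose that the nonzero entries of $x^*$ are linearly independent over $\mathbb Q$, and that
\[
\text{(a) }\ \alpha\ge(1+\zeta)\alpha_c\ \text{ and }\ k\le m^{5/6}/\log^2n,\qquad\text{or}\qquad\text{(b) }\ \alpha\ge1000\,\alpha_c .
\]
Then the SNN is not exact: either it fires infinitely many spikes in bounded time, or $\liminf_{t\to\infty}\|r(t)\|_1>\OPT$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:unit}
Let $\alpha=1$, $0<\epsilon,p<1/2$ and $m\ge Ck\log(n/(\epsilon p))$. Put $T=2k/(\epsilon\|x^*\|_1)$. With probability at least $1-p$, the output $x(T)$ is an $\epsilon$-approximate solution, $N(T)\le8k/\epsilon$, and
\[
\|x(T)-x^*\|_1\le\epsilon\|x^*\|_1,\qquad\|x(T)-x^*\|\le\epsilon\|x^*\|.
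\]
\end{theorem}

\subsection{Overview of the proof for Theorem~\ref{thm:sharp}}
By symmetry, assume that the support is $S=[k]$ and that $x^*$ is positive on it. Neurons $1,\dots,k$ are \emph{correct}, and all others are \emph{wrong}. The wrong neurons with $|j|>k$ are \emph{outsiders}. The \emph{restricted SNN} is the SNN of $(A_S,b)$.

Section~\ref{sec:silent} shows that the full and restricted SNNs agree for a long initial period, which already gives Theorem~\ref{thm:unit}. Sections~\ref{sec:coord} and~\ref{sec:cube} show that after this period the restricted SNN stays near a cube, whatever its initial state. Sections~\ref{sec:below} and~\ref{sec:above} derive the two sides of the threshold.

\subsection{Outsiders are silent for a long time}\label{sec:silent}
Write $G=A_S^\top A_S=I+E$ and $v^*=A_SG^{-1}\one$. If $\|E\|\le1/2$ and $\alpha\le1$, then Lemmas~\ref{lem:energy} and~\ref{lem:last} apply to the restricted SNN with
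\[
R=\sqrt{2k},\qquad\theta=3\alpha/4 .
\]
Its optimal value is $\|x^*\|_1$, and $v^*$ is its dual optimum.

\begin{lemma}\label{lem:silent}
Fix $A_S$ with $\|E\|\le1/2$, and let $\alpha\le1$ and $T>0$. Except with probability $2n(8T\|x^*\|_1/\alpha+3)e^{-m/(4k)}$, no outsider fires up to time $T$, and $A_j^\top v^*<1$ for every wrong $j$. In that case $x^*$ is the unique $\ell_1$ minimizer and $v^*$ is a dual optimum of $(A,b)$. Moreover, as long as no outsider has fired, $\|x(t)-x^*\|\le2\sqrt k/t$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:energy}, the restricted SNN fires at most $4T\|x^*\|_1/\alpha$ spikes up to time $T$. Its trajectory is thus a polygonal path with at most $8T\|x^*\|_1/\alpha+2$ vertices. These vertices and $v^*$ have norm at most $\sqrt{2k}$, and they are independent of the columns outside $S$. By (F3) and a union bound, with the stated probability all outsider potentials are below $1$ at these points, hence along the whole path. The two SNNs then coincide up to time $T$.

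Also, $v^*$ is dual feasible with $b^\top v^*=\|x^*\|_1$. By complementary slackness every minimizer is supported on $S$, and so equals $x^*$. Finally, while no outsider has fired, $x^*_S-x_S(t)=G^{-1}A_S^\top v(t)/t$ and $\|A_S^\top v(t)\|_\infty\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unit}]
By (F2), $\|E\|\le1/2$ except with probability $2e^{-cm}\le p/2$. Lemma~\ref{lem:silent} fails with probability at most $2n(16k/\epsilon+3)e^{-m/(4k)}\le p/2$. Otherwise $N(T)\le4T\|x^*\|_1=8k/\epsilon$, and $x(T)-x^*$ is supported on $S$ with norm at most $\epsilon\|x^*\|_1/\sqrt k$. This gives both error bounds. The residual is at most $\sqrt{2k}/T\le\epsilon\|x^*\|/\sqrt2\le\epsilon\|b\|$.
\end{proof}

\begin{remark}\label{rem:opt}
Consider any output $\lambda z$ with $\lambda>0$, $z\in\Z^n$ and $\|z\|_1\le N$. To approximate $x^*\in[1,2]^k$, we may assume that $z\ge0$ is supported on $S$. This leaves $\binom{N+k}k$ choices. For each, the signals approximated to relative $\ell_1$ error $\epsilon$ lie in $2/\epsilon$ balls of $\ell_1$ radius $3\epsilon k$. Their total volume is at most $(2/\epsilon)(6e^2\epsilon(1+N/k))^k$. So for $2^{-k}\le\epsilon\le c$, succeeding on half of these signals requires $N=\Omega(k/\epsilon)$.
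\end{remark}

\subsection{Torus coordinates}\label{sec:coord}
From now on we assume the hypotheses of Theorem~\ref{thm:sharp}, and constants may depend on $\rho$. Rescaling $x^*$ and time, we arrange that $\omega:=x_S^*/\alpha\in[1,\rho]^k$. Put
\[
\ell=\log n,\qquad\delta=\sqrt{k/m}\le\ell^{-5/2},\qquad\mu=\sqrt{\ell/m}.
\]
For $j\in[n]$, write the projection of $A_j$ on the span of $\{A_i:i\in S\setminus\{j\}\}$ as $A_Sc_j$, where $c_j\in\R^k$. The following routine estimates are proved in Appendix~\ref{app}. We assume them for the rest of the section.

\begin{lemma}\label{lem:good}
With probability $1-o(1)$, we have $\|E\|\le C\delta$ and $\max_{i,i'}|E_{ii'}|\le C\mu$, and uniformly in $j\in[n]$,
\[
\|c_j\|_1=(2+o(1))/\alpha_c,\qquad\|c_j\|\le C\delta,\qquad\|c_j\|_\infty\le C\mu,\qquad|\one^\top c_j|=o(1).
\]
\end{lemma}

A \emph{run} is a trajectory of the restricted SNN from an arbitrary state in its dual polytope. Define $y,\xi\in\R^k$ by
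\[
v=v^*-\alpha A_Sy,\qquad\xi=Gy=y+Ey=(\one-A_S^\top v)/\alpha .
\]
Between cascades, $dy/dt=-\omega$ and $\xi\in[0,2/\alpha]^k$. Neuron $i$ fires when $\xi_i\le0$, and this adds $1$ to $y_i$. Neuron $-i$ fires when $\xi_i\ge2/\alpha$, and this subtracts $1$ from $y_i$. Thus $y$ modulo $\Z^k$ follows a linear flow, whatever the spikes do.

We record two identities. The gap is $\phi=\alpha^2\omega^\top\xi$. Also, splitting $A_i$ into $A_Sc_i$ and its orthogonal part gives
\begin{equation}\label{eq:schur}
\xi_i=c_i^\top\xi+d_iy_i\quad(i\in S),\qquad\text{where }d_i=\|A_i-A_Sc_i\|^2\in[1/2,1].
\end{equation}
Since $\|b\|=\Theta(\alpha\sqrt k)$, we have $\theta M\le C\alpha^2k$ and $T_0\le C/\alpha^2\le Cn^2$.

\begin{lemma}[diffusive bound]\label{lem:diff}
Every run satisfies the following.
\begin{enumerate}[label=(\alph*)]
\item $\|\xi\|_1\le Ck\ell$ at every moment from time $T_0$ on.
\item $\|y(t)-y(s)\|^2\le Ck\ell\,(t-s)$ whenever $T_0\le s\le t-1$.
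\item Every correct neuron fires in every time interval of length $n^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\eta_0\le C\alpha^2k\ell$. On $K(\eta_0)$ we have $\xi\ge0$, so $\|\xi\|_1\le\omega^\top\xi\le Ck\ell$. Moving $v$ by $3\theta R$ moves $\xi$ by at most $C\sqrt k$ in $\ell_2$, hence by at most $Ck$ in $\ell_1$. So (a) follows from Lemma~\ref{lem:last}. It implies $\phi(s)\le C\alpha^2k\ell$, and then~\eqref{eq:suffix} gives (b). For (c), the bound $\|v\|\le R$ gives $\|y\|\le4\sqrt k/\alpha\le4n^{3/2}$, while $y_i$ decreases at rate at least $1$ as long as neuron $i$ is silent.
\end{proof}

\subsection{The potentials stay near a cube}\label{sec:cube}
Call a run \emph{admissible at time $t$} if $t\ge n^3$ and either $\alpha\le\alpha_c$ or the run has no wrong spike up to time $t$. Let $a^{(L)}$ be the oscillation of $Ey$ on the window $[t-L,t]$. It measures how much each neuron is disturbed by the others.

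We first note that on any window on which $Ey$ has oscillation $a$,
\begin{equation}\label{eq:range}
-a_i\le\xi_i\le2/\alpha+a_i .
\end{equation}
This is clear outside cascades and at the start of a cascade. Consider a moment inside one. If $-i$ has not yet fired in the cascade, then $y_i$ has not decreased, so $\xi_i\ge-a_i$. Otherwise, comparing with the moment just before its last spike gives $\xi_i\ge2/\alpha-1-a_i\ge-a_i$. The upper bound is symmetric.

\begin{lemma}[the disturbance is small]\label{lem:cross}
If the run is admissible at time $t$, then for all integers $1\le L\le2n^2$,
\[
\|a^{(L)}\|\le\kappa\sqrt{kL},\qquad\text{where }\kappa=C\delta\ell^{3/2}\le C/\ell .
\]
\end{lemma}
\begin{proof}
Consider first a unit window $[s,s+1]\subseteq[T_0,t]$. Let $a$ be the oscillation of $Ey$ on it, and let $\nu_i$ be the number of spikes of $i$ and $-i$ together. The path of $y$ is polygonal with at most $2\|\nu\|_1+2$ vertices, and $y_i$ has total variation at most $\nu_i+\rho$. Lemma~\ref{lem:RM} therefore gives
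\begin{equation}\label{eq:unit}
\|a\|\le C\log(2+\|\nu\|_1)\,\delta\,\big(\|\nu\|+\sqrt k\big).
\end{equation}
We claim that $\|a\|\le C\delta\ell^{3/2}\sqrt k$.

\emph{Case 1: there is no wrong spike.} Then $\nu=y(s+1)-y(s)+\omega$. Lemma~\ref{lem:diff}(b) gives $\|\nu\|\le C\sqrt{k\ell}$, and the claim follows from~\eqref{eq:unit}.

\emph{Case 2: $\alpha\le\alpha_c$.} In particular $\alpha=o(1)$. Apply Lemma~\ref{lem:energy} with $w=(1-2\theta)v(s)$. Throughout the window, $\|v-w\|\le2\theta R+\|b\|\le C\alpha\sqrt k$. Each spike contributes at least $\alpha\theta$ to the left side of the energy inequality, and the right side is at most $C\alpha^2k$. Hence $\|\nu\|_1\le Ck$. It follows that $(Ey)_i$ has total variation at most $C\mu k$.

Split the spikes of $\pm i$ into maximal consecutive blocks of one sign, and consider the moments just before these spikes. From the last spike of a block to the first spike of the next, $\xi_i$ changes by at least $2/\alpha$ and $y_i$ by at most $1+\rho$. So $(Ey)_i$ changes by at least $1/\alpha$. There are thus at most $1+C\alpha\mu k\le C\sqrt\ell$ blocks.

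From the first to the last spike of a block of length $h$, the coordinate $y_i$ changes by at least $h-1-\rho$. By~\eqref{eq:range} and the spiking rule, $\xi_i$ changes by at most $a_i$. Hence $h\le1+\rho+2a_i$. We conclude that $\|\nu\|\le C\sqrt\ell\,(\sqrt k+\|a\|)$. Now~\eqref{eq:unit} reads $\|a\|\le C\delta\ell^{3/2}(\sqrt k+\|a\|)$. As $\delta\ell^{3/2}=o(1)$, the claim follows.

For general $L$, divide $[t-L,t]\subseteq[T_0,t]$ into unit windows. By Lemmas~\ref{lem:RM} and~\ref{lem:diff}(b), the oscillation of $Ey$ over their endpoints has norm at most $C\ell\delta\sqrt{k\ell L}$. Passing to all moments adds at most twice the coordinatewise maximum of the $L$ unit oscillations. By the claim, this maximum has norm at most $C\delta\ell^{3/2}\sqrt{kL}$.
\end{proof}

\begin{lemma}[confinement to a cube]\label{lem:cube}
If the run is admissible at time $t$, then at every moment at time $t$, the vector $\xi$ is within $\ell_1$ distance $Ck/\ell$ of $[0,1]^k$. If in addition $k\le m^{5/6}/\ell^2$, then $\|\xi-y\|=o(\sqrt k)$. Both bounds are uniform over runs and moments.
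\end{lemma}
\begin{proof}
Let $q$ be the moment. By~\eqref{eq:range}, the negative part of $\xi[q]$ is dominated by $a^{(1)}$, whose $\ell_1$ norm is at most $\kappa k$. It remains to bound $e_i=(\xi_i[q]-1)_+$.

Let $q_i$ be the moment just before the last spike of neuron $i$ preceding $q$, and let $t-\tau_i$ be its time. Then $\tau_i\le n^2$ by Lemma~\ref{lem:diff}(c), and
\begin{equation}\label{eq:lastspike}
\xi_i[q_i]\le0,\qquad y_i[q]-y_i[q_i]\le1-\tau_i .
\end{equation}
Let $L_i$ be the least of $1,2,4,\dots$ that exceeds $\tau_i$. Since $\xi=y+Ey$, we obtain $e_i\le(a_i^{(L_i)}-\tau_i)_+$. If $L_i\ge2$, then $\tau_i\ge L_i/2$, and we use $(a-L/2)_+\le a^2/(2L)$. Summing over the $O(\ell)$ possible values of $L_i$, Lemma~\ref{lem:cross} gives
\[
\|e\|_1\le\|a^{(1)}\|_1+\sum_{L}\frac{\|a^{(L)}\|^2}{2L}\le\kappa k+C\ell\kappa^2k\le Ck/\ell .
\]

For the second claim, \eqref{eq:schur}, \eqref{eq:lastspike} and Lemma~\ref{lem:diff}(a) give $\xi_i[q]\le d_i(1-\tau_i)+C\mu k\ell$. So $e_i>0$ forces $L_i\le C\mu k\ell$. Summing $\|a^{(L)}\|^2$ over the powers of two in this range, we get $\|e\|^2\le C\kappa^2\mu k^2\ell$. Therefore
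\[
\|\xi-y\|^2=\|EG^{-1}\xi\|^2\le C\delta^2k\,(1+\kappa^2\mu k\ell)\le Ck\Big(\delta^2+\frac{k^3\ell^{9/2}}{m^{5/2}}\Big)=o(k).\qedhere
\]
\end{proof}

\subsection{Below the threshold}\label{sec:below}
Apply Lemma~\ref{lem:silent} with $T=n^3$. Since $\|x^*\|_1/\alpha\le\rho k$ and $m/k\ge\ell^5$, it fails with probability $o(1)$. We assume its conclusions on both sides of the threshold. In particular, $x^*$ is the unique minimizer. Note also that an $\ell_1$ error of $Ck/\ell$ in $\xi$ changes $c_j^\top\xi$ by at most
\begin{equation}\label{eq:negligible}
C\mu k/\ell=o(1/\alpha_c).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Consider the run from $0$. Along it, the potential of an outsider $j>k$ is
\[
A_j^\top v=c_j^\top(\one-\alpha\xi)=(1-\tfrac\alpha2)\,c_j^\top\one-\alpha\,c_j^\top(\xi-\tfrac12\one).
\]
Up to time $n^3$, its absolute value is below $1$ by Lemma~\ref{lem:silent}. At every later moment, by Lemmas~\ref{lem:good} and~\ref{lem:cube} and by~\eqref{eq:negligible}, its absolute value is at most
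\[
\tfrac\alpha2\|c_j\|_1+o(1)\le1-\zeta+o(1)<1.
\]
So the full SNN equals this run forever, and Lemma~\ref{lem:silent} gives the bound on $x(t)-x^*$.

Suppose now that a neuron $-i$, with $i\in S$, fires at a time $t\ge2n^3$. Let $q$ be the moment just before this spike, and let $q_i$ be as in~\eqref{eq:lastspike}. Lemma~\ref{lem:cube} applies at both moments. By~\eqref{eq:schur} and~\eqref{eq:negligible},
\[
2/\alpha\le\xi_i[q]-\xi_i[q_i]\le\|c_i\|_1+o(1/\alpha_c)+1=(2+o(1))/\alpha_c,
\]
which is a contradiction. There are thus finitely many wrong spikes in total, and~\eqref{eq:identity} shows that the SNN is exact.
\end{proof}

\subsection{Above the threshold}\label{sec:above}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
Assume that the full SNN fires finitely many spikes in bounded time. Call a time interval \emph{clean} if it contains no wrong spike. It suffices to show that clean intervals have bounded length, where the bound may depend on the instance. Indeed, there are then $\Omega(t)$ wrong spikes up to time $t$. Each has $1-A_j^\top v^*>0$, so~\eqref{eq:identity} gives $\liminf\|r(t)\|_1>\OPT$.

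On a clean interval, the projection of $v$ on the span of $A_S$ is a run without wrong spikes, and the orthogonal component is constant. Measure time from the start of the interval, so that Lemma~\ref{lem:cube} applies from time $n^3$ on. The potential of the outsider $n$ stays in $(-1,1)$. Hence any two times $s,t$ in the interval satisfy
\begin{equation}\label{eq:slab}
|c_n^\top(\xi(t)-\xi(s))|=|A_n^\top A_S(y(t)-y(s))|\le2/\alpha .
\end{equation}
We show that this fails on every sufficiently long clean interval.

\medskip\noindent\textbf{Case (a): the flow approaches every corner.}
Fix $\beta\in(0,1/6)$ with $(1+\zeta)(1-6\beta)>1$, and let $\chi\in\{0,1\}^k$. By (F5), within a bounded time after $n^3$ there is a time at which, for every $i$, the fractional part of $y_i$ lies in
\[
(\beta,2\beta)\ \text{ if }\chi_i=0,\qquad(1-2\beta,1-\beta)\ \text{ if }\chi_i=1 .
\]
Let $\bar\xi$ be the point of $[0,1]^k$ nearest to $\xi$ at that time. The two parts of Lemma~\ref{lem:cube} give $\|y-\bar\xi\|_1=o(k)$. So all but $o(k)$ indices have $|y_i-\bar\xi_i|<\beta$. For such an index, $y_i\in(-\beta,1+\beta)$. Therefore $y_i$ equals its fractional part, and $|\bar\xi_i-\chi_i|\le3\beta$. The remaining indices contribute at most $o(\sqrt k)\|c_n\|=o(1/\alpha_c)$ to $c_n^\top(\bar\xi-\chi)$. With~\eqref{eq:negligible}, we obtain
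\[
|c_n^\top(\xi-\chi)|\le3\beta\|c_n\|_1+o(1/\alpha_c).
\]
Apply this to the indicator $\chi$ of the positive entries of $c_n$, and to $\one-\chi$. We find two times at which $c_n^\top\xi$ differs by at least
\[
(1-6\beta)\|c_n\|_1-o(1/\alpha_c)=(1-6\beta-o(1))\,2/\alpha_c>2/\alpha .
\]
This contradicts~\eqref{eq:slab}.

\medskip\noindent\textbf{Case (b): few states remain in a slab.}
The state at the start of a clean interval may depend on $A_n$, so we treat all states at once. Condition on $A_S$. By Lemma~\ref{lem:cube}, from time $n^3$ on, $y(t)$ lies in
\[
Y=\{y:Gy\in[0,2/\alpha]^k,\ \|Gy\|_1\le2k\},\qquad\text{and}\qquad\vol(Y)\le\frac{(2k)^k}{k!\det G}\le(4e)^k .
\]
Let $\varepsilon=1/(k\sqrt m)$. By (F5), choose a finite set $\cT$ of positive times such that $\{-t\omega:t\in\cT\}$ is $\varepsilon$-dense in the torus in the sup norm. Let $B$ be the set of $y_0\in Y$ such that the run from $y_0$ satisfies $|A_n^\top A_S(y(t)-y_0)|\le2/\alpha$ for all $t\in\cT$.

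Fix $y_0\in Y$, and define the symmetric convex body
\[
K=\conv\{\pm(y(t)-y_0):t\in\cT\}+[-\varepsilon,\varepsilon]^k .
\]
It does not depend on $A_n$. It projects onto the whole torus, because $y(t)-y_0\equiv-t\omega$ modulo $\Z^k$. So $\vol(K)\ge1$, and (F4) gives $\vol(K^\circ)\le(2\pi e/k)^k$.

If $y_0\in B$ and $\|g_n\|\le2\sqrt m$, then the support function of $K$ at $A_S^\top g_n$ is at most $4\sqrt m/\alpha+2\le6\sqrt m/\alpha$. That is, $A_S^\top g_n\in(6\sqrt m/\alpha)K^\circ$. The vector $A_S^\top g_n\sim\mathcal N(0,G)$ has density at most $1$. By Fubini's theorem and $\alpha\ge1000\alpha_c$,
\[
\Ex\big[\vol(B)\,\one_{\|g_n\|\le2\sqrt m}\big]\le(4e)^k\Big(\frac{12\pi e\sqrt m}{\alpha k}\Big)^k\le2^{-k}.
\]
Hence $\vol(B)<1$ with probability $1-o(1)$.

The set $B$ is semialgebraic. Indeed, by Lemma~\ref{lem:energy} only finitely many sequences of rounds can occur up to time $\max\cT$, and each is specified by linear conditions on $y_0$ and the cascade times. So the closure of $B$ is compact and has the same volume as $B$. Its image in the torus misses a nonempty open set. By (F5), within a bounded time after $n^3$ there is a time $s$ with $y(s)\in Y\setminus B$. If the interval stays clean for a further time $\max\cT$, then~\eqref{eq:slab} fails. This completes the proof of Theorem~\ref{thm:sharp}.
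\end{proof}

\appendix
\section{Missing proofs for Theorem~\ref{thm:sharp}}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:RM}]
For $0\le h\le\log_2D$, let $s_{h,i}^2$ be the sum of the squared increments of coordinate $i$ over the dyadic intervals of length $2^h$ contained in $[0,D]$. By hypothesis, $\|s_h\|\le V$. Every interval $[0,d]$ is a union of dyadic intervals of distinct lengths. So the oscillation of coordinate $i$ is at most $2\sum_hs_{h,i}$, and the triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
For large $m$ we have $\ell^5\le m/k\le k$. The bound on $\|E\|$ is (F2) with $s=\sqrt k$. The bound on its entries follows from (F3) and a union bound. By (F1), $\|g_j\|=(1+o(1))\sqrt m$ for all $j$ with probability $1-o(1)$.

Fix $j$, and condition on the columns in $S\setminus\{j\}$. Their Gram matrix $G'$ is a principal submatrix of $G$, so it suffices to consider the case $\|G'-I\|\le C\delta$. The coordinates of $\tilde c=\|g_j\|c_j$ in $S\setminus\{j\}$ have law $\mathcal N(0,G'^{-1})$, and the remaining coordinate, if any, is zero. Thus
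\[
\Ex\|\tilde c\|_1=(1+o(1))k\sqrt{2/\pi},\qquad\Ex\|\tilde c\|\le\sqrt{2k}.
\]
As functions of a standard Gaussian vector, $\|\tilde c\|_1$ and $\one^\top\tilde c$ are $\sqrt{2k}$-Lipschitz, while $\|\tilde c\|$ and each coordinate are $\sqrt2$-Lipschitz. By (F1), except with probability $n^{-2}$,
\[
\big|\|\tilde c\|_1-\Ex\|\tilde c\|_1\big|+|\one^\top\tilde c|\le C\sqrt{k\ell},\qquad\|\tilde c\|\le C\sqrt k,\qquad\|\tilde c\|_\infty\le C\sqrt\ell .
\]
Take a union bound over $j$ and divide by $\|g_j\|$. The claims follow from $k\sqrt{2/(\pi m)}=2/\alpha_c$ and $k\ell/m=o(1)$.
\end{proof}

\end{document}
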